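\documentclass[12pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ob}{Observation}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\gain}{gain}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oT}{\overline{T}}

\title{Approximately Egalitarian Resource Sharing\\ with Exact Sharing Incentives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who pool a resource over several rounds should each do at least as well as they would alone, a requirement known as sharing incentives. Li, Plaxton, and Sinha showed that when demands are reported in advance, no strategyproof mechanism maximizes the minimum utility subject to this requirement. We ask whether that optimum can be approximated. With $n$ agents of equal endowment, the per-round max-min mechanism loses a factor of $n$, as does not sharing at all. We give a randomized mechanism that loses only a constant factor in expectation. It tosses one coin per agent, and for every outcome of the coins it is strategyproof and satisfies sharing incentives exactly, although it may leave demanded resources idle. If the largest endowment is at most $\kappa$ times the smallest, then with probability at least $1/5$ it is within a factor $O(\kappa)$ of the best allocation with sharing incentives, simultaneously for minimum utility, Nash welfare, and total gain from sharing. Some dependence on $\kappa$ is necessary: any mechanism that is strategyproof and satisfies sharing incentives in expectation loses a factor $\Omega(\log\kappa)$ in minimum utility, and a factor $\Omega(\sqrt{\kappa})$ if it is non-wasteful.
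\end{abstract}

\section{Introduction}
\label{sec:intro}

Shared computing clusters are often assembled from machines that belong to their users. Pooling pays because demands fluctuate, so that one owner's idle machines can absorb another owner's peak. The rule that divides such a pool has three tasks. It should help the users who are worst off, it should elicit true demands, and it should give no owner a reason to leave.

We study these tasks in the offline model of Li, Plaxton, and Sinha~\cite{LPS}. A divisible resource is available in each of several rounds, and each of $n$ agents owns a fixed fraction of it, proportional to the agent's endowment. The agents report their demands for all rounds in advance. An agent's utility is the number of demanded units that the agent receives, and there are no payments.

An allocation has the sharing incentives (SI) property if every agent does at least as well as with its own fraction of each round. A mechanism is strategyproof (SP) if no agent can profit from a false report. An allocation is maximin fair (MMF) if it maximizes the least utility per unit of endowment, and it is MMF-SI if it does so among SI allocations. Li et al.\ show that MMF is incompatible with SI. They then turn to MMF-SI, and show that it is incompatible with SP.

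Their counterexample has three agents and says little about the size of the conflict. We therefore ask: \emph{what fraction of the MMF-SI value can be guaranteed by a mechanism that is exactly SP and exactly SI?} With equal endowments, a $1/n$ fraction is trivial, and we know of no earlier SP and SI mechanism that is asymptotically better.

We show that for equal endowments, a randomized mechanism guarantees a constant fraction in expectation. More generally, let the endowments differ by a factor of at most $\kappa$. Then the best approximation ratio of a randomized SP and SI mechanism, over all numbers of agents and rounds, lies between $\max(\frac{17}{16},\frac14\ln\kappa)$ and $5400\kappa$. Thus it is finite for every $\kappa$, and unbounded as $\kappa$ grows. We have not optimized the constants. Our mechanism is not non-wasteful (NW), and we do not claim that it is envy-free or group strategyproof.

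{\bf Related work.}
Li et al.~\cite{LPS} prove that the frugal lexicographic maximin mechanism is group strategyproof and gives every agent half of its SI utility, and that no MMF mechanism guarantees more than half. Their work extends that of Bogomolnaia and Moulin~\cite{BM} on dichotomous preferences. Related truthful mechanisms are known for matroid rank valuations~\cite{BEF,ST}. These mechanisms do not impose utility floors that are computed from the reports. An SI mechanism must respect such floors, and an agent can raise its own floor by overstating its demands.

In the online setting, Freeman et al.~\cite{FZCL} show that running max-min fairness separately in each round is SP, SI, and NW. Later mechanisms use the history to improve cumulative fairness~\cite{FAT,Karma,ZF}. In particular, Zahedi and Freeman~\cite{ZF} give an efficient mechanism that repays lenders and is SI after every round, but is not SP. Lemma~\ref{lem:baseline} below shows that the per-round mechanism, and any mechanism that is SI after every round, loses a factor of $n$ against the MMF-SI value. Similar examples, with other benchmarks, appear in~\cite{LPS,Karma}.

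Manjunath and Westkamp~\cite{MW} design SP priority mechanisms for balanced exchange, in which an agent receives as many objects as it contributes and holds only objects that it desires or owns. Andersson et al.~\cite{ACEE} treat a related exchange problem using circulations. The constraint that we impose on ``traders'' is a divisible version of balanced exchange, with the balance equation relaxed to an inequality. Exchange alone does not suffice for us, since a poor agent may need far more than it owns.

Our question belongs to approximate mechanism design without money~\cite{PT}. Benchmarks restricted to fair allocations have been used for the utilitarian welfare of agents with Leontief utilities~\cite{BLL,LL}. Splitting the agents at random into two roles is a familiar device~\cite{AFPT,AFKP}, and Lemma~\ref{lem:first} uses the usual observation that an ordered pair of agents receives the right roles with probability $1/4$. Those works approximate a sum, whereas we must serve all of the poor agents at once.

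{\bf Significance of our work.}
To approach the MMF-SI value, a mechanism must sometimes take from an agent units that the agent both owns and demands, and compensate it in another round. It must also sometimes take unused units without compensation. If it does both to the same agent, the agent is tempted to claim that its unused units are needed. Our first contribution is a mechanism that separates the two operations. A \emph{keeper} retains what it owns and demands, and donates the rest. A \emph{trader} may be asked for any of its units, but only in exchange for others. We prove that lexicographic maximin optimization under these constraints is SP and SI for every assignment of roles (Theorems~\ref{thm:SI} and~\ref{thm:SP}).

Our second contribution is to show that uniformly random roles lose only a factor $O(\kappa)$, with constant probability (Theorem~\ref{thm:approx}). There are two apparent obstacles. A unit may have to pass through a long chain of traders, and among many poor agents some will find that none of their donors is a keeper. Both are overcome by a special feature of the model: every agent owns a share of every round, so a trader with something to gain can stand in for a missing supplier of any round.

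Our third contribution is a pair of lower bounds that grow with $\kappa$ (Theorem~\ref{thm:lower}). They turn the exact impossibility result of Li et al.\ into an unbounded gap, even for mechanisms that are SP and SI only in expectation. Proofs are collected in Appendix~\ref{apd:proofs}.

\section{Preliminaries}
\label{sec:prelims}

Following~\cite{LPS}, we represent each round by an object. An instance $I=(A,B,\alpha,\beta,d)$ consists of a set $A$ of $n$ agents, a finite set $B$ of objects, endowments $\alpha(a)>0$, supplies $\beta(b)\ge0$, and demands $d(a,b)\ge0$. Only the demands are private. The \emph{endowment ratio} of $I$ is $\max_a\alpha(a)/\min_a\alpha(a)$. A function of agents or objects is extended to sets by summation. For $T\subseteq B$, we write $\oT$ for $B\setminus T$.

An allocation is a function $\mu:A\times B\to\mathbb{R}_{\ge0}$ with $\mu(A,b)\le\beta(b)$ for all $b$. The utility and the normalized utility of agent $a$ are
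\[
u(\mu,d,a)=\sum_{b\in B}\min(\mu(a,b),d(a,b)),
\qquad v(\mu,a)=u(\mu,d,a)/\alpha(a).
\]
The \emph{share}, the \emph{leftover}, and the \emph{excess demand} of agent $a$ at object $b$ are, respectively,
\begin{gather*}
e(a,b)=\alpha(a)\beta(b)/\alpha(A),\\
\ell(a,b)=\max(e(a,b)-d(a,b),0),\qquad
x(a,b)=\max(d(a,b)-e(a,b),0).
\end{gather*}
Pointwise, we have $\min(d,e)=e-\ell$, $\max(d,e)=e+x$, and $\ell x=0$.

{\bf Game-theoretic desiderata for allocations.}
The gain of agent $a$ from sharing is
\[
\gain(\mu,a)=u(\mu,d,a)-\sum_{b\in B}\min(d(a,b),e(a,b)).
\]
An allocation is SI if all gains are non-negative. It is frugal if $\mu\le d$. A frugal allocation is NW if each object is either fully allocated or has all of its demands met. The MMF-SI value $\OPT(I)$ is the maximum of $\min_a v(\nu,a)$ over all SI allocations $\nu$. A \emph{lower set} of $\mu$ is a set of the form $\{a\in A\mid v(\mu,a)\le t\}$ with $t\ge0$.

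{\bf Game-theoretic desiderata for mechanisms.}
A deterministic mechanism maps instances to allocations. It is SP if no agent can increase its true utility by changing its own reported demands. A randomized mechanism maps instances to random allocations. It is \emph{universally SP} if it is a lottery, independent of the reports, over deterministic SP mechanisms. It is SI (resp., NW) if its output is always SI (resp., NW). It has \emph{ratio} $\rho$ on a class of instances if its output $\mu$ satisfies $\E[\min_a v(\mu,a)]\ge\OPT(I)/\rho$ for every $I$ in the class.

Our impossibility results need only weaker notions. A mechanism is \emph{SP in expectation} if no false report increases the expected utility of the agent who makes it, and \emph{SI in expectation} if all expected gains are non-negative. It has \emph{ex ante ratio} $\rho$ on a class if $\E[v(\mu,a)]\ge\OPT(I)/\rho$ for every $I$ in the class and every agent $a$.

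With equal endowments, an agent's own shares provide at least $1/n$ of its utility in any allocation, so every SI mechanism has ratio $n$. Mechanisms that enforce SI round by round do no better.

\begin{lemma}\label{lem:baseline}
For every $n\ge2$, there is an instance $I$ with $n$ agents of endowment $1$ and objects $b_1,b_2$ such that $\OPT(I)\ge n$, while $\min_a v(\mu,a)\le1$ for every allocation $\mu$ that satisfies $\mu(a,b_1)\ge\min(d(a,b_1),e(a,b_1))$ for all $a$.
\end{lemma}

{\bf Lexicographic improvements.}
We call one vector \emph{better} than another if it is lexicographically greater after both are sorted in non-decreasing order.

\begin{ob}\label{ob:lex}
Let $z^\varepsilon\in\mathbb{R}^A$ tend to $z$ as $\varepsilon\downarrow0$, and let $t$ be real. Suppose that $z^\varepsilon_a\ge z_a$ for all $a$ with $z_a\le t$, with strict inequality for at least one such $a$. Then $z^\varepsilon$ is better than $z$ for all small $\varepsilon>0$.
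\end{ob}

Indeed, for small $\varepsilon$ the agents with $z_a\le t$ still occupy the first positions of the sorted vector. No entry in those positions has decreased, and their sum has increased.

\section{Keeper--Trader Mechanism}
\label{sec:mechanism}

Let $K\subseteq A$ be a set of \emph{keepers}, and call the agents of $R=A\setminus K$ \emph{traders}. A \emph{plan} is an allocation $y$ such that, for all objects $b$,
\begin{align*}
&\min(d(a,b),e(a,b))\le y(a,b)\le d(a,b) &&\text{for all $a$ in $K$,}\\
&y(a,b)\le\max(d(a,b),e(a,b))\quad\text{and}\quad y(a,B)\ge e(a,B) &&\text{for all $a$ in $R$.}
\end{align*}
The set of plans is compact. It is non-empty, since we may give $\min(d,e)$ to the keepers and $e$ to the traders. A plan is \emph{optimal} if no plan has a better vector of normalized utilities.

Mechanism $\M_K$ selects an optimal plan $y$, breaking ties arbitrarily, and outputs the frugal allocation $\mu=\min(y,d)$. Mechanism $\M$ places each agent in $K$ independently with probability $1/2$ and runs $\M_K$. An optimal plan is a lexicographic maximin solution over a polytope in the variables $(y,\mu)$, with $\mu\le y$ and $\mu\le d$, so it can be found by the standard sequence of linear programs~\cite{OLPNT}.

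The units $y-\mu$ are reserved for traders but delivered to nobody. For example, if there is one object and a trader demands none of it, then that trader's share stays idle. Hence $\M$ is not NW.

\subsection{Technical Properties of Mechanism $\M$}
\label{sec:technical}

In this section and the next, we fix an instance $I$ with endowment ratio at most $\kappa$. Let $w(b)=\max_a e(a,b)$, so that $\ell(a,b)\le e(a,b)\le w(b)\le\kappa\,e(a,b)$ for all $a$ and $b$. For $S\subseteq A$ and $T\subseteq B$, define
\begin{align*}
Q(S,T)&=x(S,\oT)+\ell(K,T)+\sum_{a\in R\setminus S}\min(w(T),x(a,\oT)),\\
\Phi(T)&=\ell(K,T)+\sum_{a\in R}\min(w(T),x(a,\oT)).
\end{align*}
Note that $Q(S,T)\ge\Phi(T)$. Think of $T$ as the set of scarce objects. The three terms of $Q(S,T)$ measure what $S$ can gain from the other objects, from donations of scarce objects, and from traders who exchange scarce objects for others. Lemma~\ref{lem:cut} shows that the poorest agents realize these gains.

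\begin{lemma}\label{lem:cut}
Let $K\subseteq A$, let $\mu=\M_K(I)$, and let $S$ be a lower set of $\mu$. Then there is a set $T\subseteq B$ such that $\gain(\mu,S)\ge Q(S,T)/\kappa$.
\end{lemma}

To bound the gains in an arbitrary SI allocation, we use a network $G$ that does not depend on $K$. Its vertices are a source, the objects, and the agents. For all $a$ and $b$, it has an edge of capacity $\ell(A,b)$ from the source to $b$, an edge of capacity $x(a,b)$ from $b$ to $a$, and an edge of capacity $w(b)$ from $a$ to $b$. Let $f(S)$ be the maximum flow from the source to a set $S$ of agents. For $\tau\ge0$, let $h(\tau)$ be the maximum flow when every agent is joined to a new sink by an edge of capacity $\tau$. For $U\subseteq A$, let $D_U(b)=\min(\ell(A,b),x(U,b))$.

\begin{lemma}\label{lem:network}
The following hold for all $S,Z\subseteq A$, all $T\subseteq B$, and all $\tau\ge0$.
\begin{enumerate}
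\item[(a)] $\gain(\nu,S)\le f(S)$ for every SI allocation $\nu$.
\item[(b)] $f(S)\le f(A)\le D_A(B)$ and $f(S)\le f(S\cap Z)+f(A\setminus Z)$.
\item[(c)] $h(\tau)=\min_{U\subseteq A}\,(f(A\setminus U)+\tau|U|)$. In particular, $h$ is continuous and bounded, and $h(0)=0$.
\item[(d)] $h(\tau)\le\ell(A,T)+\sum_{a\in A}\min(w(T)+\tau,x(a,\oT))$.
\item[(e)] $f(S)\le x(S,\oT)+D_S(T)+h(w(T))$.
\end{enumerate}
\end{lemma}

Now let $K$ be uniformly random. Our goal is to bound $f(S)$ by a constant multiple of $Q(S,T)$ for all $S$ and $T$ at once. We use three events. The first ensures that, unless a constant fraction of all possible gain is already accounted for, one agent's worth of any set of objects can be supplied.

\begin{lemma}\label{lem:first}
With probability at least $0.24$, we have $\Phi(T)\ge\min(w(T),f(A)/100)$ for all $T\subseteq B$.
\end{lemma}

The second event deals with chains of traders. The quotient $h(w(T))/w(T)$ measures how many agents could be compensated for giving up their shares of $T$. When it is about $k$, we find a flow that certifies this using paths with at most two agents each. The certificate survives the coin tosses except with probability $\exp(-\Omega(k))$, and one certificate for each power of two suffices.

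\begin{lemma}\label{lem:scales}
With probability at least $0.962$, we have $h(w(T))\le512\max(w(T),\Phi(T))$ for all $T\subseteq B$.
\end{lemma}

The third event deals with agents whose donors all happen to be traders. By Lemma~\ref{lem:network}(c), the quantity $h(w(T))$ covers the flow to all but some number $i$ of agents, with $i\,w(T)$ to spare. The spare amount covers the objects that have few donors relative to $i$. The other objects have enough donors to permit a union bound over the $i$ agents.

\begin{lemma}\label{lem:donors}
With probability at least $0.998$, for all $S\subseteq A$ and $T\subseteq B$ we have
\[
f(S)\le2x(S,\oT)+8\ell(K,T)+48w(T)+2h(w(T)).
\]
\end{lemma}

\begin{corollary}\label{cor:sampling}
With probability at least $1/5$, we have $f(S)\le1080\,Q(S,T)$ for all $S\subseteq A$ and $T\subseteq B$.
\end{corollary}

\subsection{Game-Theoretic Properties of Keeper--Trader Allocations}
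\label{sec:allocations}

The SI property holds for every outcome of the coins.

\begin{theorem}\label{thm:SI}
For every $K\subseteq A$, the allocation $\M_K(I)$ is SI.
\end{theorem}

Our main theorem follows from Lemma~\ref{lem:cut}, Lemma~\ref{lem:network}(a), and Corollary~\ref{cor:sampling}.

\begin{theorem}\label{thm:approx}
Let $I$ have endowment ratio at most $\kappa$, and let $C=1080\kappa$. With probability at least $1/5$, the output $\mu$ of $\M$ has all of the following properties.
\begin{enumerate}
\item[(a)] $\gain(\mu,S)\ge\gain(\nu,S)/C$ for every SI allocation $\nu$ and every lower set $S$ of $\mu$.
\item[(b)] $\min_a v(\mu,a)\ge\OPT(I)/C$.
\item[(c)] For every SI allocation $\nu$ and every non-decreasing concave $\varphi:\mathbb{R}_{\ge0}\to\mathbb{R}$,
\[
\sum_{a\in A}\alpha(a)\,\varphi(v(\mu,a))\ge\sum_{a\in A}\alpha(a)\,\varphi(v(\nu,a)/C).
\]
\end{enumerate}
In particular, $\M$ has ratio $5400\kappa$ on such instances.
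\end{theorem}

Part (a) with $S=A$ bounds the loss in total gain from sharing. Part (c) with $\varphi(z)=\ln(z+\delta)$ and $\delta\downarrow0$ shows that the Nash welfare $\prod_a v(\mu,a)^{\alpha(a)/\alpha(A)}$ is at least $1/C$ times that of any SI allocation.

\subsection{Game-Theoretic Properties of Keeper--Trader Mechanisms}
\label{sec:SP}

The next theorem holds for arbitrary endowments. It implies that the coins may be tossed in public before the demands are reported.

\begin{theorem}\label{thm:SP}
For every $K\subseteq A$, mechanism $\M_K$ is SP. Hence $\M$ is universally SP.
\end{theorem}

The proof represents the truthful plan and the manipulated plan as circulations, and decomposes their difference into cycles. If the manipulation is profitable, then some cycle gives the manipulator a unit that it truly demands without taking a delivered unit away. The constraints on keepers and traders ensure that this cycle can be added to the truthful plan and also subtracted from the manipulated plan. One of these two changes is a lexicographic improvement.

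\section{Impossibility Results}
\label{sec:impossibility}

Randomization does not make the ratio equal to $1$, even with equal endowments. This can be read from the three-agent example of Li et al.~\cite[Section~4]{LPS}.

\begin{lemma}\label{lem:equal}
If a mechanism is SP and SI in expectation and has ex ante ratio $\rho$ on instances with equal endowments, then $\rho\ge17/16$.
\end{lemma}

With unequal endowments, the loss is unbounded. We use one large agent who can afford to give up one unit in total, and many small agents who each need a different round. The large agent can dilute its sacrifice by claiming to need more rounds, so it must be rewarded for each round that it admits not needing. The rewards form a harmonic series. An NW mechanism cannot hold anything back to use as a reward, and it fares worse.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge1$. If a mechanism is SP and SI in expectation and has ex ante ratio $\rho$ on instances with endowment ratio at most $\kappa$, then $\rho\ge\frac14\ln\kappa$. If the mechanism is also NW, then $\rho\ge\frac12\lfloor\sqrt\kappa\rfloor$.
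\end{theorem}

\section{Concluding Remarks}

We have shown that for agents with comparable endowments, the conflict between SP and MMF-SI costs only a constant factor, provided that randomization and waste are allowed. For unrestricted endowments, no constant factor is possible.

Several questions remain. First, the dependence on $\kappa$ lies between logarithmic and linear, and for $\kappa=1$ our constants are far apart. Second, we do not know whether a constant ratio for equal endowments can be achieved by a deterministic mechanism, or by an NW mechanism. Finally, it would be useful to replace the probability $1/5$ in Theorem~\ref{thm:approx} by a probability close to $1$. This requires a different mechanism, since all of the gain of a poor agent may depend on one donor and one intermediary, who receive the right roles with probability $1/4$.

\newpage
\appendix

\section{Flows and Concentration}
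\label{apd:tools}

We use three standard facts about networks~\cite{AMO}. The value of a maximum flow equals the capacity of a minimum cut. A flow can be decomposed into weighted simple paths from the source to the sinks, together with cycles that may be discarded. A non-negative circulation, that is, an edge weighting that is conserved at every vertex, is a positive combination of simple directed cycles.

We also use McDiarmid's inequality~\cite{McD}. Let $Y$ be a function of independent random variables indexed by $A$, and suppose that changing the variable indexed by $a$ changes $Y$ by at most $c_a$. Then for all $\delta>0$,
\begin{equation}\label{eq:mcd}
\Pr[Y\le\E Y-\delta]\le\exp\Bigl(-2\delta^2\Big/\sum_{a\in A}c_a^2\Bigr).
\end{equation}

\section{Proofs}
\label{apd:proofs}

\subsection{Proof of Lemma~\ref{lem:baseline}}
\begin{proof}
Let $\beta(b_1)=n$ and $\beta(b_2)=n^2$. Agent $a_1$ has demands $(n,0)$, and every other agent has demands $(1,n+1)$. Giving all of $b_1$ to $a_1$ and $n+1$ units of $b_2$ to every other agent is feasible and SI, so $\OPT(I)\ge n$. If every other agent receives a unit of $b_1$, then $a_1$ has utility at most $1$.
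\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}
\begin{proof}
Let $y$ be the optimal plan with $\mu=\min(y,d)$. Let $T$ be the smallest set of objects that is closed under the following rules.
\begin{enumerate}
\item If $y(a,b)<d(a,b)$ for some $a$ in $S$, then $b\in T$.
\item If some $a$ in $R\setminus S$ has $y(a,T)>0$ and $y(a,b)<e(a,b)+x(a,b)$, then $b\in T$.
\end{enumerate}

Claim~1: Let $b\in T$. Then (i) $y(A,b)=\beta(b)$; (ii) every $a$ in $K\setminus S$ has $y(a,b)=e(a,b)-\ell(a,b)$; and (iii) every $a$ in $R\setminus S$ with $y(a,b)>0$ has $y(a,B)=e(a,B)$.

Proof: Tracing back the rules gives distinct objects $b=b_0,b_1,\dots,b_j$, traders $a_1,\dots,a_j$ outside $S$, and an agent $p$ in $S$ with the following properties. Each $y(a_i,b_{i-1})$ is below its upper bound, each $y(a_i,b_i)$ is positive, and $y(p,b_j)<d(p,b_j)$. Add $\varepsilon$ to each $y(a_i,b_{i-1})$, subtract $\varepsilon$ from each $y(a_i,b_i)$, and add $\varepsilon$ to $y(p,b_j)$. No agent's total decreases. The total allocation of $b$ rises by $\varepsilon$, and that of every other object is unchanged.

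If (i) fails, the extra units of $b$ are available. If (ii) or (iii) fails, we take them from the agent for whom it fails. In either case we obtain a plan for small $\varepsilon>0$. In this plan the utility of $p$ is higher and no agent of $S$ loses utility. Since $S$ is a lower set, Observation~\ref{ob:lex} contradicts the optimality of $y$. This proves Claim~1.

Consider $a$ in $R\setminus S$. If $y(a,T)=0$, then $e(a,T)-y(a,T)=e(a,T)$. Otherwise, rule~2 gives $y(a,\oT)=e(a,\oT)+x(a,\oT)$, and then (iii) gives $e(a,T)-y(a,T)=x(a,\oT)$. By (i), we have $y(A,T)=e(A,T)$. Together with (ii), this yields
\begin{equation}\label{eq:released}
y(S,T)-e(S,T)\ge\ell(K\setminus S,T)+\sum_{a\in R\setminus S}\min(e(a,T),x(a,\oT)).
\end{equation}

Now let $a\in S$. Object $b$ contributes $\mu(a,b)-e(a,b)+\ell(a,b)$ to the gain of $a$. If $b\in\oT$, then $\mu(a,b)=d(a,b)$ by rule~1, and the contribution is $x(a,b)$. If $b\in T$ and $a$ is a keeper, the contribution is $y(a,b)-e(a,b)+\ell(a,b)$. If $b\in T$ and $a$ is a trader, then $y(a,b)-\mu(a,b)\le\ell(a,b)$, so the contribution is at least $y(a,b)-e(a,b)$. Hence
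\[
\gain(\mu,S)\ge x(S,\oT)+\ell(K\cap S,T)+y(S,T)-e(S,T).
\]
The lemma follows from~\eqref{eq:released} and $e(a,T)\ge w(T)/\kappa$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:network}}
\begin{proof}
(a) Take a minimum cut separating the source from $S$. Let $S'\supseteq S$ and $T'$ be the agents and objects on its sink side, so that
\[
f(S)=x(S',B\setminus T')+\ell(A,T')+|A\setminus S'|\,w(T').
\]
The objects outside $T'$ contribute at most $x(S',B\setminus T')$ to $\gain(\nu,S')$. The objects in $T'$ contribute at most
\[
\beta(T')-e(S',T')+\ell(S',T')=e(A\setminus S',T')+\ell(S',T').
\]
Thus $\gain(\nu,S')\le f(S)$. Since $\nu$ is SI, we have $\gain(\nu,S)\le\gain(\nu,S')$.

(b) The function $f$ is monotone, and it is subadditive because the paths of a flow can be grouped by their endpoints. To see that $f(A)\le D_A(B)$, put all agents on the sink side of a cut and each object on its cheaper side.

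(c) A cut of the network defining $h(\tau)$ whose source-side agents form the set $U$ has capacity at least $f(A\setminus U)+\tau|U|$. Conversely, for any $U$, a minimum cut of $G$ separating the source from $A\setminus U$ has at most $|U|$ agents on its source side. It therefore extends to a cut of capacity at most $f(A\setminus U)+\tau|U|$.

(d) Consider the cuts whose sink-side objects form the set $T$. The edges leaving the source contribute $\ell(A,T)$. Agent $a$ contributes $w(T)+\tau$ on the source side and $x(a,\oT)$ on the sink side. Put each agent on its cheaper side.

(e) Decompose a maximum flow to $S$ into paths. The paths whose last object lies in $\oT$ carry at most $x(S,\oT)$. The paths with two edges whose object lies in $T$ carry at most $D_S(T)$. Every other path ends with $a'\to b\to a$ for some $b$ in $T$. Deleting these last two edges from each such path leaves a flow in which every agent $a'$ absorbs at most $w(T)$. Hence these paths carry at most $h(w(T))$.
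\end{proof}

\subsection{Proof of Lemma~\ref{lem:first}}
\begin{proof}
Let $D=D_A(B)$, so that $D\ge f(A)$ by Lemma~\ref{lem:network}(b). We may assume that $D>0$. Define
\[
Y=\sum_{b:\,D_A(b)>0}D_A(b)\cdot\frac{\ell(K,b)}{\ell(A,b)}\cdot\frac{x(R,b)}{x(A,b)}.
\]
Since $\ell x=0$, the two fractions in each term depend on the coins of disjoint sets of agents. Thus $\E Y=D/4$. Since $Y\le D$, we have $D/4\le D\Pr[Y\ge D/100]+D/100$. So $Y\ge D/100$ with probability at least $0.24$.

Suppose that this happens, and let $T\subseteq B$. If some trader $a$ has $x(a,\oT)\ge w(T)$, then $\Phi(T)\ge w(T)$. Otherwise, $\Phi(T)=\ell(K,T)+x(R,\oT)$. This is at least $Y$, because the term of $Y$ indexed by $b$ is at most $\min(\ell(K,b),x(R,b))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scales}}
\begin{proof}
For $k$ in $\{2^9,2^{10},\dots\}$, let $\theta_k$ be the largest $\tau\ge0$ such that $h(\tau)\ge k\tau$. It exists by Lemma~\ref{lem:network}(c).

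Claim~1: Let $\theta=\theta_k>0$. With probability at least $1-\exp(-5k/768)$, we have $\Phi(T)\ge k\,w(T)/256$ for all $T$ with $w(T)\le\theta$.

Proof: Build a network with a source, a sink, the objects, and two copies of each agent, called a giver and a taker. Its edges and capacities are as follows, for all $a$ and $b$.
\begin{center}
\begin{tabular}{ll@{\qquad\qquad}ll}
source $\to$ giver $a$: & $\theta$ & $b\to$ taker $a$: & $x(a,b)$\\
giver $a\to b$: & $\ell(a,b)$ & taker $a\to$ sink: & $\theta$\\
source $\to b$: & $k\,w(b)/64$ & &
\end{tabular}
\end{center}
A cut whose sink-side objects form the set $T$ has capacity at least
\[
\frac{k\,w(T)}{64}+\sum_{a\in A}\min(\theta,\ell(a,T))+\sum_{a\in A}\min(\theta,x(a,\oT)).
\]
Write $w(T)+\theta=q\theta$, where $q\ge1$. We have $\min(\theta,z)\ge\min(q\theta,z)/q$ for all $z\ge0$, and $\ell(a,T)\le q\theta$ for all $a$. By Lemma~\ref{lem:network}(d), the two sums therefore total at least $h(\theta)/q\ge k\theta/q$. Since $q/64+1/q\ge1/4$, the capacity of the cut is at least
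\[
k\theta\Bigl(\frac{q-1}{64}+\frac1q\Bigr)\ge\frac{15k\theta}{64}.
\]

Fix a flow of value $V=15k\theta/64$ and a decomposition of it into paths, both independent of $K$. Say that a path \emph{survives} if its taker is a trader and its giver, if it has one, is a keeper. Let $Y$ be the total weight of the surviving paths. The giver and the taker of a path are different agents, since $\ell x=0$. Hence $\E Y\ge V/4$.

Let $c_a$ be the larger of the flows through the two copies of $a$. Changing the role of $a$ can only add paths through one copy and remove paths through the other, so it changes $Y$ by at most $c_a$. Since $c_a\le\theta$ and $\sum_ac_a\le2V$, we have $\sum_ac_a^2\le2\theta V$. Inequality~\eqref{eq:mcd} with $\delta=V/6$ gives
\[
\Pr[Y<V/12]\le\exp(-V/(36\theta))=\exp(-5k/768).
\]

Suppose that $Y\ge V/12=5k\theta/256$, and let $w(T)\le\theta$. The surviving paths through $T$ carry at most $k\theta/64+\ell(K,T)$. The other surviving paths carry at most $\sum_{a\in R}\min(\theta,x(a,\oT))$. Therefore
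\[
\ell(K,T)+\sum_{a\in R}\min(\theta,x(a,\oT))\ge\frac{k\theta}{256}.
\]
After multiplication by $w(T)/\theta\le1$, the left side is at most $\Phi(T)$. This proves Claim~1.

The failure probabilities in Claim~1 sum to at most $\sum_{j\ge1}\exp(-10j/3)<0.038$. Suppose that no failure occurs, and let $T$ satisfy $h(w(T))>512w(T)$. Then $w(T)>0$, and there is a power of two $k\ge512$ with $k\,w(T)\le h(w(T))<2k\,w(T)$. Thus $0<w(T)\le\theta_k$, and Claim~1 gives $h(w(T))<2k\,w(T)\le512\,\Phi(T)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:donors}}
\begin{proof}
For $0\le i\le n$, fix a set $Z_i$ of $i$ agents that minimizes $f(A\setminus Z_i)$. These sets do not depend on $K$. For $i\ge1$, let $\eta_i=24+i/2$, and define the random set
\[
W_i=\{b\in B\mid\ell(A,b)>4\ell(K,b)+\eta_iw(b)\}.
\]

Claim~1: $\Pr[b\in W_i]\le\exp(-\eta_i/2)$ for every object $b$.

Proof: Let $L=\ell(A,b)$. We may assume that $L>0$, and hence that $w(b)>0$. If $b\in W_i$, then $\ell(K,b)$ is below its mean $L/2$ by more than $(L+\eta_iw(b))/4$. Since $\sum_a\ell(a,b)^2\le w(b)L$, inequality~\eqref{eq:mcd} bounds the probability by
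\[
\exp\Bigl(-\frac{(L+\eta_iw(b))^2}{8w(b)L}\Bigr)\le\exp(-\eta_i/2).
\]
This proves Claim~1.

By Markov's inequality, for any agent $p$ the probability that $D_{\{p\}}(W_i)>D_{\{p\}}(B)/(2i)$ is at most $2i\exp(-\eta_i/2)$. The sum of these bounds over all $i\ge1$ and all $p$ in $Z_i$ is at most
\[
2\exp(-12)\sum_{i\ge1}i^2\exp(-i/4)<260\exp(-12)<0.002.
\]
Suppose that none of these events occurs.

Claim~2: For all $0\le i\le n$, all $U\subseteq Z_i$, and all $T\subseteq B$,
\[
D_U(T)\le x(U,\oT)+8\ell(K,T)+(48+i)w(T).
\]

Proof: The claim is trivial for $i=0$, so let $i\ge1$. Pointwise, $D_U\le\sum_{p\in U}D_{\{p\}}$, and $D_{\{p\}}\le D_U$ for each $p$ in $U$. Hence $D_U(W_i)\le|U|\,D_U(B)/(2i)\le D_U(B)/2$. It follows that
\[
D_U(T)+D_U(\oT)\le2D_U(B\setminus W_i)\le2D_U(\oT)+2\ell(A,T\setminus W_i).
\]
Now use $D_U(\oT)\le x(U,\oT)$ and $\ell(A,T\setminus W_i)\le4\ell(K,T)+\eta_iw(T)$. This proves Claim~2.

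Given $S$ and $T$, use Lemma~\ref{lem:network}(c) to choose $i$ with $h(w(T))=f(A\setminus Z_i)+i\,w(T)$, and let $U=S\cap Z_i$. By parts (b) and (e) of Lemma~\ref{lem:network} and by Claim~2,
\begin{align*}
f(S)&\le f(A\setminus Z_i)+x(U,\oT)+D_U(T)+h(w(T))\\
&\le2x(S,\oT)+8\ell(K,T)+48w(T)+2h(w(T)).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sampling}}
\begin{proof}
The conclusions of Lemmas~\ref{lem:first}, \ref{lem:scales}, and~\ref{lem:donors} hold together with probability at least $0.24-0.038-0.002=1/5$. Suppose that they do. Fix $S$ and $T$, and write $Q=Q(S,T)$.

Case~1: $\Phi(T)\ge f(A)/100$. Then $f(S)\le f(A)\le100Q$.

Case~2: $\Phi(T)<f(A)/100$. Lemma~\ref{lem:first} gives $w(T)\le\Phi(T)\le Q$, and then Lemma~\ref{lem:scales} gives $h(w(T))\le512Q$. Since $x(S,\oT)+\ell(K,T)\le Q$, Lemma~\ref{lem:donors} gives $f(S)\le(8+48+1024)Q=1080Q$.
\end{proof}

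\subsection{Proof of Theorem~\ref{thm:SI}}
\begin{proof}
Let $y$ be a plan and let $\mu=\min(y,d)$. A keeper receives at least $\min(d(a,b),e(a,b))$ of every object $b$. A trader $a$ has $y(a,b)-\mu(a,b)\le\ell(a,b)$ for all $b$. Hence its utility is at least $y(a,B)-\ell(a,B)\ge e(a,B)-\ell(a,B)=\sum_b\min(d(a,b),e(a,b))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}
\begin{proof}
Suppose that the conclusion of Corollary~\ref{cor:sampling} holds. Let $\nu$ be an SI allocation and let $S$ be a lower set of $\mu$. With $T$ as in Lemma~\ref{lem:cut}, we have
\[
\gain(\mu,S)\ge Q(S,T)/\kappa\ge f(S)/C\ge\gain(\nu,S)/C,
\]
where the last step is Lemma~\ref{lem:network}(a). This proves (a). Since $C\ge1$, it follows that
\begin{equation}\label{eq:lowerset}
u(\mu,d,S)\ge u(\nu,d,S)/C.
\end{equation}

For (b), let $t=\min_av(\mu,a)$, let $S$ be the set of agents attaining this minimum, and let $\nu$ attain $\OPT(I)$. Then~\eqref{eq:lowerset} gives $t\,\alpha(S)\ge\OPT(I)\,\alpha(S)/C$. Utilities are non-negative for every $K$, so $\E[\min_av(\mu,a)]\ge\OPT(I)/(5C)$.

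For (c), let $t\ge0$ and let $S=\{a\mid v(\mu,a)\le t\}$. By~\eqref{eq:lowerset},
\[
\sum_{a\in A}\alpha(a)\min(v(\mu,a),t)=u(\mu,d,S)+t\,\alpha(A\setminus S)\ge\sum_{a\in A}\alpha(a)\min(v(\nu,a)/C,t).
\]
On any finite subset of $\mathbb{R}_{\ge0}$, a non-decreasing concave function agrees with a constant plus a non-negative combination of functions $z\mapsto\min(z,t)$, by linear interpolation. Part (c) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:SP}}
\begin{proof}
Let $I$ and $I'$ differ only in the demands of agent $a$, and denote their demand functions by $d$ and $d'$. Let $y$ and $y'$ be optimal plans for $I$ and $I'$, and let $\mu=\min(y,d)$ and $\mu'=\min(y',d')$. Suppose that $u(\mu',d,a)>u(\mu,d,a)$. We derive a contradiction.

Consider a directed graph with a root $r$, a vertex for each object $c$, a vertex $(i,c)$ for each agent $i$ and object $c$, and two vertices $i$ and $\hat\imath$ for each agent $i$. Its edges are listed below, with the values of a circulation $F$.
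\begin{center}
\begin{tabular}{ll@{\qquad\qquad}ll}
$r\to c$: & $y(A,c)$ & $(i,c)\to\hat\imath$: & $y(i,c)-\mu(i,c)$\\
$c\to(i,c)$: & $y(i,c)$ & $i\to\hat\imath$: & $\mu(i,B)$\\
$(i,c)\to i$: & $\mu(i,c)$ & $\hat\imath\to r$: & $y(i,B)$
\end{tabular}
\end{center}
Define $F'$ from $y'$ and $\mu'$ in the same way. Decompose $F'-F$ into simple cycles that traverse an edge forward only if $F'>F$ on it, and backward only if $F'<F$ on it.

Claim~1: Some cycle of the decomposition contains the path $(a,b)\to a\to\hat a$ for an object $b$ with $\mu(a,b)<d(a,b)$.

Proof: Let $B^+=\{c\in B\mid\mu(a,c)<\min(\mu'(a,c),d(a,c))\}$. For $c$ outside $B^+$, we have $\min(\mu'(a,c),d(a,c))=\min(\mu'(a,c),\mu(a,c))$. Since the manipulation is profitable,
\[
\sum_{c\in B^+}(\mu'(a,c)-\mu(a,c))>\sum_{c\in B}\max(\mu(a,c)-\mu'(a,c),0).
\]
The left side is the weight of the cycles that enter vertex $a$ from some $(a,c)$ with $c$ in $B^+$. The right side is the weight of the cycles that leave vertex $a$ for a vertex other than $\hat a$. This proves Claim~1.

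Fix such a cycle and such an object $b$, and let $\chi$ be the signed incidence vector of the cycle. For small $\varepsilon>0$, the circulations $F+\varepsilon\chi$ and $F'-\varepsilon\chi$ lie between $F$ and $F'$ on every edge.

Claim~2: For small $\varepsilon>0$, the values of $F+\varepsilon\chi$ (resp., $F'-\varepsilon\chi$) on the edges $c\to(i,c)$ form a plan for $I$ (resp., $I'$). In this plan, the utility of each agent $i$ with respect to $d$ (resp., $d'$) is at least the value on the edge $i\to\hat\imath$.

Proof: It suffices to check the constraints defining a plan, and that the value on each edge $(i,c)\to i$ is at most the corresponding demand. Each of these conditions bounds the value on a single edge. Those that do not involve the demands of $a$ hold for both $F$ and $F'$, and hence hold between them. For the others, we use the following consequences of the cycle being simple.
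\begin{enumerate}
\item[(i)] The only edge of the form $(a,c)\to a$ on the cycle is the one with $c=b$.
\item[(ii)] If the cycle traverses $c\to(a,c)$ forward, then $c=b$. Indeed, it cannot continue from $(a,c)$ to $\hat a$, which it enters from $a$.
\item[(iii)] If the cycle traverses $c\to(a,c)$ backward, then $a$ is a trader and $y(a,c)\le e(a,c)$. Indeed, the cycle cannot enter $(a,c)$ from $a$, so it enters from $\hat a$. Thus $y(a,c)-\mu(a,c)>0$, which means that $y(a,c)>d(a,c)$. This is possible only for a trader, and only if $y(a,c)\le e(a,c)$.
\end{enumerate}

In $F+\varepsilon\chi$, the only entries of $y(a,\cdot)$ and $\mu(a,\cdot)$ that can increase are those at $b$. This is permitted because $y(a,b)=\mu(a,b)<d(a,b)$. By (iii), no entry decreases if $a$ is a keeper.

In $F'-\varepsilon\chi$, no entry of $\mu'(a,\cdot)$ increases. If $y'(a,c)$ increases, then by (iii) agent $a$ is a trader and the new value is at most $y(a,c)\le e(a,c)$, which is permitted under any report. The only entry of $y'(a,\cdot)$ that can decrease is the one at $b$, and it then remains at least $y(a,b)$. If $a$ is a keeper, then $\min(d(a,b),e(a,b))\le y(a,b)<d(a,b)$ implies $y(a,b)\ge e(a,b)$. So the keeper's lower bound holds under any report. This proves Claim~2.

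Let $A^+$ (resp., $A^-$) be the set of agents $i$ for which the cycle traverses $i\to\hat\imath$ forward (resp., backward). Then $a\in A^+$. Write $v_i=\mu(i,B)/\alpha(i)$ and $v'_i=\mu'(i,B)/\alpha(i)$, so that $v'_i>v_i$ on $A^+$ and $v'_i<v_i$ on $A^-$. By Claim~2, Observation~\ref{ob:lex}, and the optimality of $y$, the set $A^-$ is non-empty and $\min_{A^-}v_i\le\min_{A^+}v_i$. In the same way, the optimality of $y'$ gives $\min_{A^+}v'_i\le\min_{A^-}v'_i$. Therefore
\[
\min_{i\in A^+}v_i<\min_{i\in A^+}v'_i\le\min_{i\in A^-}v'_i<\min_{i\in A^-}v_i\le\min_{i\in A^+}v_i,
\]
a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:equal}}
\begin{proof}
Take three agents of endowment $1$ and two objects of supply $6$. Agents $a_2$ and $a_3$ have demands $(0,3)$. Agent $a_1$ has demands $(3,1)$ in $I$ and $(3,2)$ in $I'$. Giving $a_1$ the bundle $(3,0)$ in $I$ and $(3,1)$ in $I'$, and splitting the rest of the second object equally, shows that $\OPT(I)\ge3$ and $\OPT(I')\ge5/2$.

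In $I$, agent $a_1$ therefore receives at most $6-6/\rho$ units of the second object in expectation, and its expected utility is at most $9-6/\rho$. In $I'$, the amount $z$ of the second object given to $a_1$ satisfies $\E z\le6-5/\rho$, and the expected utility of $a_1$ is at least $4$ by SI in expectation. Since $\min(z,2)-\min(z,1)\le z/2$, this outcome is worth at least $4-\E z/2\ge1+5/(2\rho)$ under the demands $(3,1)$. Thus SP in expectation gives $9-6/\rho\ge1+5/(2\rho)$, that is, $\rho\ge17/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $m=\lfloor\sqrt\kappa\rfloor$ and $[m]=\{1,\dots,m\}$. Agent $a_0$ has endowment $m^2$, and agents $a_1,\dots,a_m$ have endowment $1$. Object $b_0$ has supply $m^2+m$, and objects $b_1,\dots,b_m$ have supply $1+1/m$. Thus the share of $a_0$ is $m^2$ at $b_0$ and $1$ at every other object. For $i$ in $[m]$, agent $a_i$ demands one unit of $b_i$ and nothing else, and its share of $b_i$ is $1/m^2$. For $J\subseteq[m]$, let $I_J$ be the instance in which $a_0$ demands $m^2+1$ units of $b_0$, one unit of $b_i$ for each $i$ in $J$, and nothing else.

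Claim~1: If $J$ is non-empty, then $\OPT(I_J)\ge1/|J|$.

Proof: For each $i$ in $[m]$, give $1/|J|$ units of $b_i$ to $a_i$. Give $a_0$ its full demand for $b_0$ and $1-1/|J|$ units of $b_i$ for each $i$ in $J$. The utility of $a_0$ is $m^2+|J|$, so its gain is zero and its normalized utility exceeds $1$. Since $1/|J|\ge1/m^2$, the allocation is SI. This proves Claim~1.

Let $\mu_J$ be the random output on $I_J$, and let $g(J)$ be the expected gain of $a_0$ in $I_J$. Then $0\le g(J)\le1$. For $i$ in $J$, let $z_i(J)=1-\E[\min(1,\mu_J(a_0,b_i))]$. By Claim~1, agent $a_i$ receives at least $1/(\rho|J|)$ units of $b_i$ in expectation. Hence
\begin{equation}\label{eq:sacrifice}
z_i(J)\ge\frac1{\rho|J|}-\frac1m.
\end{equation}

Suppose that the true instance is $I_{J\setminus\{i\}}$ and that $a_0$ reports its demands in $I_J$. Compared with the case where that report is true, its expected utility is lower by $1-z_i(J)$, and its utility without sharing is lower by $1$. So SP in expectation gives
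\[
g(J\setminus\{i\})\ge g(J)+z_i(J).
\]
Removing the elements of $[m]$ one at a time and using~\eqref{eq:sacrifice}, we obtain
\[
1\ge g(\emptyset)-g([m])\ge\frac1\rho\sum_{j=1}^m\frac1j-1.
\]
Therefore $\rho\ge\frac12\ln(m+1)\ge\frac14\ln\kappa$.

Now assume that the mechanism is NW. Then $a_0$ always receives its full demand for $b_0$, so $g(J)=1-\sum_{i\in J}z_i(J)$. Since $g([m])\ge0$, some $i$ has $z_i([m])\le1/m$. If the true instance is $I_{\{i\}}$ and $a_0$ reports its demands in $I_{[m]}$, its expected gain is $1-z_i([m])$. Thus SP in expectation gives $z_i(\{i\})\le1/m$. By~\eqref{eq:sacrifice}, we have $1/\rho-1/m\le1/m$, and hence $\rho\ge m/2$.
\end{proof}

\end{document}
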